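# A Short Proof of the Balance Theorem for Ranking the Top *m* Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider static allocations of a simulation budget for ranking the top $m$ of $k$ independently simulated designs with distinct means. Under standard large deviation assumptions, Xiao and Lee showed that maximizing the convergence rate of the false ranking probability is equivalent to maximizing it over the allocations that satisfy certain balance equations. We give a short proof of this theorem under the same assumptions. Each design's share of the budget is divided by the rate of its hardest comparison, and the balance equations are the equality case of the resulting inequality. The proof uses no Lagrange multipliers or small perturbations, and it does not require the pairwise rates to be differentiable or strictly increasing. For completeness, we also prove the formula for the convergence rate and the uniqueness of the optimal allocation.

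## 1. Introduction

When designs are compared by simulation, the chance of ordering them correctly depends on how the replications are shared among them. Ordinal optimization [1] and optimal computing budget allocation [2] address this dependence. For selecting the best design, Glynn and Juneja [3] maximized the exponential rate at which the error probability decays. Xiao, Lee, and Ng [4] treated complete ranking, and Xiao and Lee [5] treated the ranking of the top $m$ designs. The main result of the latter paper, [5, Theorem 4], is that the inequality constraints of the rate maximization problem may be replaced by balance equations without changing the optimal solutions.

We know of two earlier ways to prove such a result. The first, used in [3, 5], goes through the Karush-Kuhn-Tucker (KKT) conditions. One differentiates the pairwise rates through an implicitly defined minimizer, determines which multipliers are positive, and applies complementary slackness. The second and shorter way is the exchange argument used for best arm identification by Garivier and Kaufmann [6, Lemma 4] and Russo [7]. One first shows that the pairwise rates are continuous and strictly increasing. One then separates the binding comparisons from the slack ones and reaches a contradiction by transferring a sufficiently small amount of budget. For selecting an unordered top subset, You et al. [8] established the analogous balance condition and the uniqueness of the optimum. Qin and You [9] give dual optimality conditions for general pure exploration problems.

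This paper replaces the exchange argument and its preparatory lemmas by one explicit inequality. Let $\alpha_i>0$ be the share of design $i$, let $r_i$ be the smallest rate among the comparisons involving it, and let $z^*$ be the optimal rate. Then

$$z^*\ \ge\ \Big(\sum_{i=1}^k \frac{\alpha_i}{r_i}\Big)^{-1}.$$

This follows in one line from the nonnegativity of the rate functions, by testing the allocation proportional to $\alpha_i/r_i$. The right side is a weighted harmonic mean of the $r_i$. At an optimum every $r_i$ is at least $z^*$, so all of them must equal $z^*$.

Dividing each resource by the quality it currently achieves is a familiar step in wireless power control [10], where arguments based on monotonicity and scale invariance are standard [11]. We borrow that idea. The theorems below are those of [5], and our contribution is the proof of the main one.

The rest of the paper is arranged as follows. Section 2 gives the model and the assumptions. Section 3 derives the rate of the false ranking probability. Section 4 proves the main theorem, and that proof can be read directly after Section 2. Section 5 works through an example, and Section 6 concludes. Assumptions 1 and 2 and Theorems 3 and 4 are numbered as in [5].

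## 2. Problem Formulation

There are $k\ge2$ designs with means $\mu_1<\dots<\mu_k$, and $1\le m\le k$. An allocation is a point of the simplex

$$S=\Big\{\alpha\in\mathbb R^k:\ \alpha_i\ge0,\ \sum_{i=1}^k\alpha_i=1\Big\}.$$

We write $\alpha>0$ when all its coordinates are positive. With a total budget $n$, design $i$ receives $N_i=\lfloor\alpha_in\rfloor$ replications and has sample mean $\overline X_i(N_i)$. The ranking of the top $m$ designs is decided by the $k-1$ comparisons

$$\mathcal E=\{(i,i+1):1\le i<m\}\cup\{(m,j):m<j\le k\}.$$

Every design occurs in at least one of these pairs. The false ranking event is

$$\mathrm{FR}_m=\bigcup_{(i,j)\in\mathcal E}\big\{\overline X_i(N_i)>\overline X_j(N_j)\big\}.$$

Put $\lambda_{i,N}(\theta)=N^{-1}\ln E\,e^{N\theta\overline X_i(N)}$. The assumptions are those of [5].

**Assumption 1.** The outputs of different designs are independent.

**Assumption 2.** For each design $i$:

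1. the limit $\Lambda_i(\theta)=\lim_{N\to\infty}\lambda_{i,N}(\theta)$ exists in the extended reals for every $\theta$;
2. the interior $D_i$ of $\{\theta:\Lambda_i(\theta)<\infty\}$ contains $0$;
3. $\Lambda_i$ is differentiable and strictly convex on $D_i$, and it is steep;
4. the interior of $\Lambda_i'(D_i)$ contains $[\mu_1,\mu_k]$.

Differentiability is implicit in [5], where conditions 3 and 4 are stated in terms of $\Lambda_i'$. Steepness will not be used. Jensen's inequality gives $\Lambda_i(\theta)\ge\theta\mu_i$, with equality at $0$, so $\Lambda_i'(0)=\mu_i$.

Let $I_i(x)=\sup_\theta\{\theta x-\Lambda_i(\theta)\}$. A point $\theta\in D_i$ maximizes the concave function in braces exactly when the derivative vanishes there. Hence, for $\theta\in D_i$,

$$I_i(x)\ge\theta x-\Lambda_i(\theta),\quad\text{with equality if and only if }x=\Lambda_i'(\theta).\tag{1}$$

In particular, $I_i$ is finite on $[\mu_1,\mu_k]$. Taking $\theta=0$ shows that $I_i\ge0$, with equality exactly at $\mu_i$. Being convex, $I_i$ is therefore nonincreasing to the left of $\mu_i$ and nondecreasing to the right.

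For $(i,j)\in\mathcal E$, define the pairwise rate and the overall rate by

$$G_{ij}(\alpha)=\inf_{\mu_i\le x\le\mu_j}\{\alpha_iI_i(x)+\alpha_jI_j(x)\},\qquad R(\alpha)=\min_{(i,j)\in\mathcal E}G_{ij}(\alpha).\tag{2}$$

By the monotonicity just noted, the infimum over all real $x$, which is used in [5], has the same value. Moreover,

$$R(\alpha)>0\quad\text{if and only if}\quad\alpha>0.\tag{3}$$

Indeed, with $y=(\mu_i+\mu_j)/2$, the cases $x\ge y$ and $x\le y$ give $G_{ij}(\alpha)\ge\min\{\alpha_iI_i(y),\alpha_jI_j(y)\}$, which is positive when $\alpha>0$. If one design of a pair has share zero, taking $x$ to be the mean of the other gives $G_{ij}(\alpha)=0$.

## 3. Rate Function of the False Ranking Probability

The next theorem explains why $R$ is the quantity to maximize. In [5] it is deduced from the Gärtner-Ellis theorem in two dimensions. We prove it directly by applying the classical exponential tilting argument [12–14] to the difference of two sample means. No novelty is claimed for this method.

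**Theorem 3.** *Under Assumptions 1 and 2, every allocation $\alpha>0$ satisfies*

$$-\lim_{n\to\infty}\frac1n\ln P(\mathrm{FR}_m)=R(\alpha).$$

*Proof.* Fix $(i,j)\in\mathcal E$. Let $\theta_i(\cdot)$ be the inverse of $\Lambda_i'$. It is continuous and strictly increasing on $[\mu_1,\mu_k]$, and it vanishes at $\mu_i$. Thus $\alpha_i\theta_i+\alpha_j\theta_j$ is negative at $\mu_i$ and positive at $\mu_j$, and some $c\in(\mu_i,\mu_j)$ satisfies

$$t:=\alpha_i\theta_i(c)=-\alpha_j\theta_j(c)>0.\tag{4}$$

Put $L(s)=\alpha_i\Lambda_i(s/\alpha_i)+\alpha_j\Lambda_j(-s/\alpha_j)$. Near $t$, this function is finite and strictly convex, and $L'(t)=c-c=0$. Applying (1) at $\theta_i(c)$ and $\theta_j(c)$ gives

$$\alpha_iI_i(x)+\alpha_jI_j(x)\ge-L(t),\quad\text{with equality if and only if }x=c.\tag{5}$$

Hence $G_{ij}(\alpha)=-L(t)$.

Let $Z_n=\overline X_i(N_i)-\overline X_j(N_j)$ and $M_n(s)=E\,e^{nsZ_n}$. By independence, for $s$ near $t$,

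$$\frac1n\ln M_n(s)=\frac{N_i}n\lambda_{i,N_i}\Big(\frac{ns}{N_i}\Big)+\frac{N_j}n\lambda_{j,N_j}\Big(-\frac{ns}{N_j}\Big)\longrightarrow L(s).\tag{6}$$

The rounding in $N_i$ and $N_j$ is harmless. The convex functions $\lambda_{i,N}$ are eventually finite on each compact subinterval of $D_i$, and finite convex functions that converge pointwise to a finite limit on an open interval converge locally uniformly [15, Theorem 10.8].

Markov's inequality gives the upper bound $P(Z_n\ge0)\le M_n(t)$.

For the lower bound, fix $\varepsilon>0$. Since $L'(t)=0$, we can choose $h\in(0,1)$ so small that, with $s=t+h$, the limit (6) holds on $[t,s+h]$ and

$$L(t)<L(s),\qquad L(s+h)-h\varepsilon<L(s).\tag{7}$$

Splitting the expectation $M_n(s)$ over the events $Z_n\le0$, $0<Z_n\le\varepsilon$, and $Z_n>\varepsilon$ yields

$$M_n(s)\le M_n(t)+e^{ns\varepsilon}P(Z_n>0)+e^{-nh\varepsilon}M_n(s+h).$$

By (6) and (7), the first and third terms on the right are $o(M_n(s))$. Therefore

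$$\liminf_{n\to\infty}\frac1n\ln P(Z_n>0)\ge L(s)-s\varepsilon\ge L(t)-(t+1)\varepsilon.$$

Letting $\varepsilon\to0$ shows that $P(Z_n>0)$ and $P(Z_n\ge0)$ both decay at rate $G_{ij}(\alpha)$, so the treatment of ties does not matter. Finally, $P(\mathrm{FR}_m)$ lies between the largest of the $k-1$ pairwise error probabilities and $k-1$ times that number. ∎

## 4. Asymptotically Optimal Allocation

Maximizing $R$ over $S$ is the problem

$$\max\ z\quad\text{s.t.}\quad G_{ij}(\alpha)\ge z\ \text{ for all }(i,j)\in\mathcal E,\qquad\alpha\in S.\tag{8}$$

Its balanced version is

$$\begin{aligned}\max\ z\quad\text{s.t.}\quad&G_{12}(\alpha)=z,\\&\min\{G_{i-1,i}(\alpha),G_{i,i+1}(\alpha)\}=z,&&2\le i\le m-1,\\&G_{mj}(\alpha)=z,&&m<j\le k,\\&\alpha\in S,\quad\alpha>0.\end{aligned}\tag{9}$$

These are problems (18) and (19) of [5]. For each design $i$, let $r_i(\alpha)$ be the smallest pairwise rate among the pairs of $\mathcal E$ that contain $i$.

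**Theorem 4.** *Under Assumptions 1 and 2, problems (8) and (9) have the same optimal value $z^*$ and the same nonempty set of optimal solutions. Every optimal allocation $\alpha$ is positive and satisfies*

$$r_1(\alpha)=\dots=r_k(\alpha)=z^*.\tag{10}$$

*Proof.* As an infimum of linear functions, $R$ is upper semicontinuous, so it attains its maximum $z^*$ on $S$. By (3), $z^*>0$ and every maximizer is positive.

Take any allocation $\alpha>0$ and put $w_i=\alpha_i/r_i(\alpha)$. For $(i,j)\in\mathcal E$, both $r_i(\alpha)$ and $r_j(\alpha)$ are at most $G_{ij}(\alpha)$. Since $I_i,I_j\ge0$, every $x\in[\mu_i,\mu_j]$ satisfies

$$w_iI_i(x)+w_jI_j(x)\ \ge\ \frac{\alpha_iI_i(x)+\alpha_jI_j(x)}{G_{ij}(\alpha)}\ \ge\ 1.$$

Normalizing $w$ to an allocation therefore gives

$$z^*\ \ge\ R\Big(\frac{w}{\sum_iw_i}\Big)\ \ge\ \Big(\sum_{i=1}^k\frac{\alpha_i}{r_i(\alpha)}\Big)^{-1}.\tag{11}$$

If $\alpha$ is optimal for (8), then $r_i(\alpha)\ge z^*$ for every $i$, and (11) gives

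$$1\ \le\ \sum_{i=1}^k\alpha_i\,\frac{z^*}{r_i(\alpha)}\ \le\ \sum_{i=1}^k\alpha_i=1.$$

Equality must hold term by term, which is (10).

The left sides of the equations in (9) are, in order, $r_1$ (or $r_2$ if $m=1$), $r_i$, and $r_j$. Thus every optimal solution of (8) is feasible for (9). Conversely, every feasible point of (9) is feasible for (8), because each pair of $\mathcal E$ appears in an equation of (9). The two problems therefore have the same value and the same optimal solutions. ∎

This proof uses only the form (2), with finite nonnegative $I_i$, and property (3). For instance, it applies unchanged if one sets $I_i(x)=|x-\mu_i|$. Then $G_{ij}(\alpha)=(\mu_j-\mu_i)\min\{\alpha_i,\alpha_j\}$, which has neither the differentiability used in the KKT argument nor the strict monotonicity used in the exchange argument.

It is also asserted in [5], on the ground of strict concavity, that the optimal allocation is unique. The pairwise rates are linear along rays, so we give a separate argument.

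**Corollary 5.** *Under Assumptions 1 and 2, the optimal allocation is unique.*

*Proof.* Let $\alpha$ and $\alpha'$ be optimal. Since $R$ is an infimum of linear functions, their midpoint $\gamma$ is also optimal. By (10), any given design belongs to a pair $(i,j)$ with $G_{ij}(\gamma)=z^*$. Let $c$ attain this infimum, as in (5). The two numbers

$$\alpha_iI_i(c)+\alpha_jI_j(c),\qquad\alpha_i'I_i(c)+\alpha_j'I_j(c)$$

are at least $z^*$ and have average $z^*$. Hence both equal $z^*$, and $c$ also attains $G_{ij}(\alpha)$ and $G_{ij}(\alpha')$. By (4) and (5),

$$\frac{\alpha_i}{\alpha_j}=-\frac{\theta_j(c)}{\theta_i(c)}=\frac{\alpha_i'}{\alpha_j'}.$$

So $(\alpha_i',\alpha_j')$ is a multiple of $(\alpha_i,\alpha_j)$, and the common value $z^*>0$ forces the multiple to be $1$. The design was arbitrary, so $\alpha=\alpha'$. ∎

## 5. Numerical Example

For independent normal replications with variances $\sigma_i^2$, we have $I_i(x)=(x-\mu_i)^2/(2\sigma_i^2)$ and

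$$G_{ij}(\alpha)=\frac{(\mu_j-\mu_i)^2}{2(\sigma_i^2/\alpha_i+\sigma_j^2/\alpha_j)}.$$

Take $k=3$ and $m=2$, with means $0,1,2$ and unit variances. The allocation $(1/2,1/4,1/4)$ has $(r_1,r_2,r_3)=(1/12,1/16,1/16)$, so $w=(6,4,4)$. The rescaled allocation in (11) is $(3/7,2/7,2/7)$, and it raises the rate from $1/16$ to $1/14$.

The example also shows that the maximization in (9) cannot be dropped. The feasible allocations of (9) are $(a,1-2a,a)$ with $0<a<1/2$. Equal allocation is one of them and has rate $1/12$, whereas the optimum is $a=1/(2+\sqrt2)$, with rate $1/(6+4\sqrt2)$. Thus the balance equations, which appear as (28) and (29) in [5], are necessary for optimality but do not determine the optimum by themselves. See [8] for the corresponding observation in subset selection.

## 6. Conclusion

Under the assumptions of Xiao and Lee, the equivalence between the rate maximization problem and its balanced version follows from the single inequality (11). The same inequality gives an explicit improvement of any positive allocation whose rates $r_i$ are not all equal. These results concern static allocations only. Procedures that estimate the optimal proportions while sampling need a separate analysis, as recent work on selecting the best design shows [16].

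## References

[1] Y. C. Ho, R. S. Sreenivas, and P. Vakili, "Ordinal optimization of DEDS," *Discrete Event Dynamic Systems*, vol. 2, no. 1, pp. 61–88, 1992.

[2] C. H. Chen, J. Lin, E. Yücesan, and S. E. Chick, "Simulation budget allocation for further enhancing the efficiency of ordinal optimization," *Discrete Event Dynamic Systems*, vol. 10, no. 3, pp. 251–270, 2000.

[3] P. Glynn and S. Juneja, "A large deviations perspective on ordinal optimization," in *Proceedings of the Winter Simulation Conference*, 2004.

[4] H. Xiao, L. H. Lee, and K. M. Ng, "Optimal computing budget allocation for complete ranking," *IEEE Transactions on Automation Science and Engineering*, vol. 11, no. 2, pp. 516–524, 2014.

[5] H. Xiao and L. H. Lee, "Efficient simulation budget allocation for ranking the top m designs," *Discrete Dynamics in Nature and Society*, vol. 2014, Article ID 195054, 2014.

[6] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence," in *Proceedings of the Conference on Learning Theory*, 2016, arXiv:1602.04589.

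[7] D. Russo, "Simple Bayesian algorithms for best-arm identification," *Operations Research*, vol. 68, no. 6, 2020, arXiv:1602.08448.

[8] W. You, C. Qin, Z. Wang, and S. Yang, "Information-directed selection for top-two algorithms," in *Proceedings of the Conference on Learning Theory*, 2023, arXiv:2205.12086.

[9] C. Qin and W. You, "Dual-directed algorithm design for efficient pure exploration," arXiv:2310.19319.

[10] G. J. Foschini and Z. Miljanic, "A simple distributed autonomous power control algorithm and its convergence," *IEEE Transactions on Vehicular Technology*, vol. 42, no. 4, pp. 641–646, 1993.

[11] H. Boche and M. Schubert, "The structure of general interference functions and applications," *IEEE Transactions on Information Theory*, vol. 54, no. 11, 2008.

[12] G. L. Sievers, "On the probability of large deviations and exact slopes," *Annals of Mathematical Statistics*, vol. 40, no. 6, pp. 1908–1921, 1969.

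[13] D. Plachky and J. Steinebach, "A theorem about probabilities of large deviations with an application to queuing theory," *Periodica Mathematica Hungarica*, vol. 6, pp. 343–345, 1975.

[14] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, Springer, New York, 2nd edition, 1998.

[15] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[16] Z. Li and Y. Wan, "Large deviations in ranking and selection: limits and value of targeting rate-optimal sample allocations," arXiv:2611.41669, 2026.
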